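# Finite generation of equivariant non-linear maps on symmetric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equivariant network on a homogeneous space $G/H$ stores its hidden features in finitely many irreducible types of $H$. We ask when one finite set of types suffices to build every equivariant polynomial differential operator, at arbitrary depth and width. We answer this for all Riemannian symmetric pairs, including $\mathbb R^d$ with any compact structure group. Finitely many types suffice exactly when the identity component of $H$ is trivial, a circle, or a product of two circles rotating orthogonal subspaces. Three circles are too many, and every failure already occurs for cubic operators. The positive half holds on every homogeneous space with such a stabiliser, with an explicit set of types. On $\mathbb R^d$ we also classify the groups for which convolution or attention networks with finitely many types approximate all smooth equivariant operators together with their derivatives. This class is larger, and contains all tori and many non-abelian groups.

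## 1 Introduction

The linear layers of an equivariant network on $G/H$ are well understood. They are convolutions with steerable kernels (Cohen et al., 2019), and include steerable differential operators (Jenner & Weiler, 2022). Nyholm, Carlsson, Weiler and Persson (2025) extended this description to non-linear layers, showing that every equivariant operator has the form

$$[\Phi f](g)=\int_G\hat\omega(g^{-1}f,g')\,\mathrm dg'. \tag{1}$$

The integrand may depend on the whole feature map, including its derivatives, a case those authors set aside. The architectures they recover are far more special, since each is assembled from interactions between pairs of points. They also note that the reduction of linear kernels to a double coset space does not carry over to (1).

Depth might be expected to close this gap, since a deep network assembles a complicated integrand from linear kernels and pointwise products. We determine when it does.

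### 1.1 The question for a machine learner

An implementation fixes its feature types, for instance through a maximal frequency, and then scales depth and width. The standard universality proofs instead let the types grow with the target (Yarotsky, 2022; Dym & Maron, 2021). Recent work studies the role of depth (Pacini et al., 2025) and the approximation of derivatives (Lin et al., 2026) for finite-dimensional inputs. For feature fields we ask:

> *For which stabilisers $H$ can depth and width replace higher feature types?*

### 1.2 The question for a mathematician

Fixing the types leaves a finite list of first-order derivatives and bilinear products, like the operations of vector calculus. We are therefore asking for a Hilbert finiteness theorem in which operators are generated by composition.

The closest results that we know are of a different kind. The global Lie–Tresse theorem (Kruglikov & Lychagin, 2016) generates differential invariants from finitely many, but uses division and removes a singular set. Katsylo & Timashev (2008) prove a finiteness theorem for diffeomorphism-equivariant operators of bounded degree. Ballerin & Grong (2026) give linear spanning sets for equivariant non-linear operators in constant curvature.

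Several of our tools are borrowed. The bookkeeping by weights in Section 3 follows Yarotsky's charge-conserving networks. The three channels of Section 4 are those of tree-level exchange diagrams in physics. The null cone test is Hilbert's, and was applied to polarisations by Losik et al. (2006).

### 1.3 Summary of results

We say that the *two-circle condition* holds if the identity component of $H$ is a torus whose weights on the tangent space of $G/H$ lie on at most two lines through the origin.

- Under the two-circle condition, an explicit finite set of types generates all equivariant polynomial differential operators between given feature spaces. This holds on any homogeneous space (Theorem 3.1).
- On symmetric spaces, flat or curved, the condition is also necessary, even if only cubic operators are required (Theorem 4.1).
- On $\mathbb R^d$, finitely many types suffice for approximation with derivatives if and only if $\dim(\mathfrak h\xi+\mathfrak h\eta)=2\dim H$ for some $\xi,\eta\in\mathbb R^d$. Otherwise third derivatives cannot be approximated, even with smooth attention layers (Theorem 5.4).

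### 1.4 Outline

Section 2 fixes definitions. Sections 3 and 4 prove the two halves of the classification. Section 5 treats integral layers and approximation, and Section 6 applies the results to particular spaces.

## 2 Mathematical preliminaries

### 2.1 Feature maps and operators

Let $G$ be a Lie group and $H$ a compact subgroup with identity component $K$. Fix an $H$-invariant splitting $\mathfrak g=\mathfrak h\oplus\mathfrak p$ and an invariant inner product on $\mathfrak p$. We assume that $H$ acts faithfully on $\mathfrak p$.

The pair is *symmetric* if $[\mathfrak p,\mathfrak p]\subset\mathfrak h$. This covers the Riemannian symmetric spaces and all affine groups $\mathbb R^d\rtimes H$ with $H\le O(d)$ closed.

For a finite-dimensional representation $\tau$ of $H$, let $\mathcal I_\tau$ be the space of smooth functions on $G$ with $f(gh)=\tau(h^{-1})f(g)$. The derivative

$$(\nabla f)(g)(v)=\tfrac{\mathrm d}{\mathrm dt}\big|_{t=0}f(g\exp tv),\qquad v\in\mathfrak p,$$

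maps $\mathcal I_\tau$ to $\mathcal I_{\mathrm{Hom}(\mathfrak p,\tau)}$.

**Definition 2.1.** A *polynomial differential operator* $\Phi:\mathcal I_\rho\to\mathcal I_\sigma$ is a map $\Phi f=P(f,\nabla f,\dots,\nabla^Nf)$, where $P$ is an $H$-equivariant polynomial. Its *degree* is the degree of $P$.

This is (1) with $\hat\omega(f,g')=\delta(g')P(f(e),\dots,\nabla^Nf(e))$.

### 2.2 Networks with finitely many types

Let $\Sigma$ be a finite set of irreducible representations of $H$. A representation has *type $\Sigma$* if it is a direct sum of members of $\Sigma$, with any multiplicities.

**Definition 2.2.** An *elementary layer* is either a map $f\mapsto T_0f+T_1\nabla f$ with intertwiners $T_0,T_1$, or a pointwise equivariant polynomial map of degree at most two. A *$\Sigma$-network* is a composition of elementary layers between representations of type $\Sigma$.

Running networks in parallel shows that linear combinations of $\Sigma$-networks are $\Sigma$-networks.

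**Definition 2.3.** The pair $(G,H)$ is *finitely generated* if for all $\rho,\sigma$ there is a finite $\Sigma$ such that every polynomial differential operator $\mathcal I_\rho\to\mathcal I_\sigma$ is a $\Sigma$-network. It is *finitely generated in degree three* if this holds for the operators of degree at most three.

We use complex representations. Real polynomial networks can be complexified, and complex networks can be read as real ones, so the results also hold over $\mathbb R$.

**Lemma 2.4.** *Each property in Definition 2.3 holds for $(G,H)$ if and only if it holds for $(G,K)$.*

*Proof.* For a representation $\tau$ of $K$, let $\tilde\tau=\mathrm{Ind}_K^H\tau$, which is finite-dimensional. The formula $(\iota f)(g)(h)=f(gh)$ identifies $K$-features of type $\tau$ with $H$-features of type $\tilde\tau$. We have

$$(\nabla f)(gh)(v)=(\nabla\iota f)(g)(\mathrm{Ad}_hv)(h).$$

Hence conjugation by $\iota$ takes elementary layers to elementary layers, and operators to operators of the same degree.

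Suppose the property holds for $K$. An $H$-operator $\Phi$ is then a $K$-network $\mathcal N$. On $H$-features, $\iota$ is a pointwise injective intertwiner, so it has a pointwise equivariant left inverse. Composing $\iota\mathcal N\iota^{-1}$ with these two maps writes $\Phi$ as an $H$-network.

Suppose the property holds for $H$, and let $\Phi$ be a $K$-operator. Then $\iota\Phi\iota^{-1}$ is an $H$-network $\mathcal N$, whose formulas also define a $K$-network. Let $j:\tau\to\tilde\tau$ be the inclusion as functions supported on $K$, and let $\mathrm{ev}$ be evaluation at $e\in H$. If $f$ is supported near $gK$, then $\iota f=j\circ f$ near $g$. All operators involved are local, so $\Phi=\mathrm{ev}\circ\mathcal N\circ j$.

In both directions the new set of types is finite and independent of $\Phi$. ∎

### 2.3 Facts from invariant theory

Let a compact group $H$ act orthogonally on $E$. A *covariant* is an equivariant map from $E$ to a representation. We use the following standard facts (Bredon, 1972; Popov & Vinberg, 1994).

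**(F1)** The algebra $\mathbb C[E]^H$ is finitely generated, and polynomial covariants with a given target form a finitely generated module over it. They are $C^k$-dense on balls among smooth covariants. Their values at $x$ fill the subspace fixed by the stabiliser $H_x$.

**(F2)** The *principal* points form a dense open set on which all stabilisers are conjugate. At a principal point $x$, the differentials of the invariant polynomials have common kernel $\mathfrak hx$.

**(F3)** The dimension of a finitely generated graded algebra $A$ of polynomials is the generic rank of the differentials of its elements. Its part of degree at most $N$ grows like $N^{\dim A}$.

**(F4)** A vector in $E_{\mathbb C}$ is *null* if all homogeneous invariants of positive degree vanish on it. Equivalently, a one-parameter subgroup of $H_{\mathbb C}$ contracts it to $0$ (Hilbert–Mumford). A non-zero vector $x$ with $\langle Yx,x\rangle=0$ for all $Y\in\mathfrak h_{\mathbb C}$, in an invariant Hermitian product, is not null (Kempf & Ness, 1979).

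## 3 Generating all operators under the two-circle condition

Assume the two-circle condition. The weights of $\mathfrak p_{\mathbb C}$ span $\mathfrak h^*$, so we can embed $\mathfrak h^*$ in $\mathbb R^2$ with all these weights on the coordinate axes.

**Theorem 3.1.** *Every pair satisfying the two-circle condition is finitely generated. If $H$ is connected, one may take for $\Sigma$ the characters in any box $B=[-L,L]^2$ that contains the weights of $\mathfrak p_{\mathbb C}$, $\rho$ and $\sigma$.*

*Proof.* By Lemma 2.4 we may assume $H=K$. Choose a basis of weight vectors $Z_a$ of $\mathfrak p_{\mathbb C}$, viewed as left-invariant vector fields. Then $Z_a$ maps $\mathcal I_\chi$ to $\mathcal I_{\chi+w_a}$, where $w_a\in B$ lies on an axis. Call a monomial

$$(D_1f_1)\cdots(D_nf_n),\qquad f_i\in\mathcal I_{\chi_i},\quad D_i\text{ a word in the }Z_a,$$

*admissible* if every $\chi_i$ and the total weight lie in $B$. Up to a constant, each component of an operator $\mathcal I_\rho\to\mathcal I_\sigma$ is a linear combination of admissible monomials. We show that each of these is a $\Sigma$-network in $f_1,\dots,f_n$, by induction on $n$ plus the total number of letters.

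*Absorbing a letter.* Say that $f_i$ *absorbs* $Z_a$ if $\chi_i+w_a\in B$. Suppose $D_i$ contains such a letter. Moving it next to $f_i$ changes the monomial by admissible monomials with fewer letters, because $\mathfrak h$ acts on each $\mathcal I_\chi$ by scalars. We then treat $Z_af_i$ as a new feature and apply the induction hypothesis.

Assume from now on that no $f_i$ absorbs a letter of $D_i$. Write $\chi^k$ for the $k$-th coordinate of a weight. A letter on axis $k$ with $w_a^k\chi_i^k\le0$ is absorbed by $f_i$. So each letter of $D_i$ lies on an axis $k$ with $w_a^k\chi_i^k>0$.

Call the axis $k$ *mixed* if some $\chi_i^k$ is positive and another is negative. If $k$ is not mixed, all contributions to the $k$-th coordinate of the total weight have the same weak sign. Every partial sum of them then lies in $[-L,L]$. A letter on this axis would be absorbed, so there is none. In particular, for $n=1$ there are no letters and we are done.

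*Choosing two factors.* For $n\ge2$ there are $i\ne j$ with

$$\chi_i^k\chi_j^k\le0\quad\text{for every mixed axis }k. \tag{2}$$

This is clear if at most one axis is mixed. If both are, choose $i,j$ with $\chi_i^1>0>\chi_j^1$. Either (2) holds, or $\chi_i^2$ and $\chi_j^2$ have the same strict sign. In the latter case some $\chi_l^2$ has the opposite sign, and one of the pairs $(i,l)$, $(j,l)$ satisfies (2).

*Merging them.* By (2) and the bound on partial sums, $\chi_i+\chi_j\in B$. Also, $f_j$ absorbs every letter of $D_i$, and $f_i$ absorbs every letter of $D_j$. The Leibniz rule gives

$$D_iD_j(f_if_j)=(D_if_i)(D_jf_j)+\text{other terms}.$$

In each other term, a letter of $D_i$ falls on $f_j$ or a letter of $D_j$ falls on $f_i$. Multiply by the remaining factors. The other terms are networks by the absorption step. The left side is an admissible monomial with $n-1$ factors, one of which is the feature $f_if_j$. This completes the induction. ∎

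**Remark 3.2.** With three axes the choice (2) can fail, since no two of the sign patterns $(+,-,-)$, $(-,+,-)$, $(-,-,+)$ are opposite. Example 4.12 shows that this failure cannot be avoided.

## 4 Obstructions from cubic operators

**Theorem 4.1.** *For a symmetric pair $(G,H)$ the following are equivalent.*

1. *The pair is finitely generated.*
2. *The pair is finitely generated in degree three.*
3. *The two-circle condition holds.*

It remains to prove that 2 implies 3. We study the flat and curved factors separately, and then combine them.

### 4.1 Trees

Let $\mathcal R$ be the space of trilinear polynomial differential operators from three scalar features to one.

**Definition 4.2.** For $\{i,j,k\}=\{1,2,3\}$, a *$\Sigma$-tree in channel $ij$* is an operator

$$\Lambda_4\,\beta'\big(\Lambda_0\,\beta(\Lambda_if_i,\Lambda_jf_j),\ \Lambda_kf_k\big). \tag{3}$$

Here the $\Lambda$'s are linear equivariant differential operators, $\beta$ and $\beta'$ are pointwise bilinear equivariant maps, and all intermediate types lie in $\Sigma$. The pair has *property (T)* if the $\Sigma$-trees span $\mathcal R$ for some finite $\Sigma$.

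**Lemma 4.3.** *The trilinear part of a $\Sigma$-network with three scalar inputs and a scalar output is a sum of $\Sigma$-trees. Hence finite generation in degree three implies (T).*

*Proof.* Expand each hidden feature by its degrees in $f_1,f_2,f_3$. The part of degree zero is a constant invariant vector, and multiplying by it is a linear intertwiner. By induction over the layers, the part linear in $f_i$ alone has the form $\Lambda f_i$. The part bilinear in $f_i,f_j$ is a sum of terms $\Lambda_0\beta(\Lambda_if_i,\Lambda_jf_j)$, and the trilinear part is a sum of terms (3). ∎

For connected $H$ this has an algebraic form. Let $U$ be the enveloping algebra of $\mathfrak g_{\mathbb C}$ and put $\mathcal M=U/U\mathfrak h$. The left-invariant $n$-linear differential operators from scalar features to functions on $G$ form $\mathcal M^{\otimes n}$. Differentiating the output is the tensor product action of $\mathfrak g$, and $\mathcal R=(\mathcal M^{\otimes3})^{\mathfrak h}$. Types that do not occur in tensor powers of $\mathfrak p$ carry only zero features in (3). So (T) depends only on $(\mathfrak g_{\mathbb C},\mathfrak h_{\mathbb C})$.

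**Lemma 4.4.** *For connected $H$, property (T) passes to the quotient by any ideal $\mathfrak i=(\mathfrak i\cap\mathfrak h)\oplus(\mathfrak i\cap\mathfrak p)$.*

*Proof.* Since $H$ is compact, $\mathcal R$ maps onto the corresponding space for the quotient. Apply a tree to germs of functions annihilated by $\mathfrak i$. All hidden features are again annihilated by $\mathfrak i$. The tree thus becomes a tree for the quotient, with the members of $\Sigma$ on which $\mathfrak i\cap\mathfrak h$ acts trivially as its types. ∎

### 4.2 The flat factor

Let $G=V\rtimes H$, with $V=\mathbb R^d$ and $H\le O(V)$ closed. We regard features as functions on $V$. Evaluating on plane waves with frequencies $\xi_1,\xi_2,\xi_3$ identifies $\mathcal R$ with the algebra of *symbols* $R_3$, where $R_n=\mathbb C[V^n]^H$.

Let $A_{ij}\subset R_3$ be the algebra generated by

$$p(\xi_1),\quad p(\xi_2),\quad p(\xi_3),\quad p(\xi_i+\xi_j),\quad p(\xi_1+\xi_2+\xi_3),\qquad p\in R_1.$$

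The symbol of each $\Lambda$ in (3) is a polynomial covariant of one of these five frequencies. By (F1), the $\Sigma$-trees in channel $ij$ span a finitely generated $A_{ij}$-module. So (T) implies

**(M)** $R_3=F_{12}+F_{13}+F_{23}$, where each $F_{ij}$ is a finitely generated graded $A_{ij}$-submodule.

Property (M) makes sense for any orthogonal representation, and depends only on the image of the group.

**Lemma 4.5.** *If $(H,V)$ satisfies (M), then so do $(K,V)$, every subrepresentation of $V$, and every slice representation $(H_v,W)$, where $W=(\mathfrak hv)^\perp$.*

*Proof.* The first claim holds because $\mathbb C[V^3]^K$ is a finite module over $R_3$. The second holds because restriction of invariants to a subrepresentation is surjective.

For the third, send $P\in R_3$ to the polynomial $P(v+w_1,v+w_2,v+w_3)$ in $\mathbb C[W^3]^{H_v}$. This restriction maps $A_{ij}$ into the corresponding algebra $A'_{ij}$ of the slice. Let $F'_{ij}$ be the $A'_{ij}$-module generated by the homogeneous components of the restricted generators of $F_{ij}$. Then $\sum F'_{ij}$ contains every homogeneous component of every restriction.

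Let $Q\in\mathbb C[W^3]^{H_v}$ be homogeneous. The space $W^3$ is normal to the orbit of $(v,v,v)$. By the slice theorem, $Q$ agrees near $0$ with the restriction of a smooth $H$-invariant function. By (F1), and since jet spaces are finite-dimensional, some $P\in R_3$ has the same jet of order $\deg Q$ at $(v,v,v)$. So $Q$ is a homogeneous component of the restriction of $P$. ∎

The next condition says that a generic triangle with sides $\xi,\eta,\xi+\eta$ stays closed under infinitesimal rotations of its sides only if the three rotations agree:

**(R)** $\dim(\mathfrak h\xi+\mathfrak h\eta)=2\dim H$ for some, and hence for generic, $\xi,\eta\in V$.

**Lemma 4.6.** *If $\dim A_{12}=\dim R_3$, then (R) holds. In particular, (M) implies that generic stabilisers are finite and that $\dim V\ge2\dim H$.*

*Proof.* Let $Y_1,Y_2\in\mathfrak h$ satisfy $Y_1\xi_1+Y_2\xi_2=0$. The tangent vector $(Y_1\xi_1,Y_2\xi_2,0)$ at $(\xi_1,\xi_2,\xi_3)$ annihilates $A_{12}$. By (F2), (F3) and the hypothesis, on a dense open set $\Omega\subset V^3$ every such vector is tangent to the orbit:

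$$(Y_1\xi_1,Y_2\xi_2,0)=(Y\xi_1,Y\xi_2,Y\xi_3)\quad\text{for some }Y\in\mathfrak h. \tag{4}$$

Take $(x,\xi-x,y)\in\Omega$, and let $S$ be the identity component of $H_\xi$. Perturb $x$ and $y$ so that both are principal for $S$. Applying (4) with $Y_1=Y_2\in\mathfrak s$ gives $Y\in\mathfrak s_y$ and $Y_1-Y\in\mathfrak s_x$. So $\mathfrak s=\mathfrak s_x+\mathfrak s_y$.

The compact group $S_x$ therefore has an open orbit on the connected space $S/S_y$, and acts transitively. It also has a fixed point, because it is conjugate to $S_y$. Hence $S_y=S$. As $y$ is principal, $S$ acts trivially on $V$ and is trivial. So generic stabilisers are finite.

Now take a point of $\Omega$ whose three entries have finite stabilisers. Then (4) forces $Y=0$, and so $Y_1=Y_2=0$. This is (R).

Finally, the three algebras $A_{ij}$ have equal dimension. Under (M) it equals $\dim R_3$, by comparing growth as in (F3). ∎

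**Lemma 4.7.** *Assume (M). If $\xi,\eta,\xi+\eta\in V_{\mathbb C}$ are null, then $(\xi,\eta)\in V_{\mathbb C}^2$ is null.*

*Proof.* Let $A_2\subset R_2$ be generated by $p(\xi)$, $p(\eta)$ and $p(\xi+\eta)$ for $p\in R_1$. Setting $\xi_3=0$ in (M) shows that $R_2$ is a finite $A_2$-module. So each homogeneous element of $R_2$ of positive degree has a power in the ideal generated by the positive-degree part of $A_2$. That ideal vanishes at $(\xi,\eta)$. ∎

For connected $H$, fix a maximal torus. A *circuit* is a set of $m\ge3$ weights $\chi_j$ of $V_{\mathbb C}$ such that every proper subset is linearly independent, no difference $\chi_i-\chi_j$ is a root, and $\sum c_j\chi_j=0$ for some $c_j>0$.

**Lemma 4.8.** *If (M) holds, there is no circuit.*

*Proof.* Given a circuit, take unit weight vectors $e_j$ and put

$$z=\sum_{j\ge3}\sqrt{c_j/2}\;e_j,\qquad \xi=\sqrt{c_1}\,e_1+z,\qquad \eta=\sqrt{c_2}\,e_2-z.$$

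Each of $\xi,\eta,\xi+\eta$ involves only linearly independent weights, so each is null. The sum $\langle Y\xi,\xi\rangle+\langle Y\eta,\eta\rangle$ vanishes on the Lie algebra of the torus because $\sum c_j\chi_j=0$. It vanishes on root vectors because no difference is a root. By (F4) the pair is not null, contradicting Lemma 4.7. ∎

**Proposition 4.9.** *If $H\le O(V)$ is connected and satisfies (M), then $H$ is a torus, and the lines spanned by its non-zero weights are linearly independent.*

*Proof.* The weights of $V_{\mathbb C}$ come in opposite pairs. For a torus, a minimal dependent set of weight lines therefore gives a circuit after a choice of signs. It remains to exclude non-abelian groups.

Take a non-abelian example with $\dim H+\dim V$ minimal. By Lemma 4.5, $V$ is irreducible. For $v\ne0$ we have $\dim H_v<\dim H$. Also, $H_v$ acts on its slice with finite kernel, since generic stabilisers are finite. By Lemma 4.5 and minimality, $\mathfrak h_v$ is abelian. Thus

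$$\text{no subalgebra }\mathfrak{su}(2)\subset\mathfrak h\text{ annihilates a non-zero vector of }V_{\mathbb C}. \tag{5}$$

Let $V_\lambda\subset V_{\mathbb C}$ be irreducible with highest weight $\lambda$, so that $V_{\mathbb C}$ is $V_\lambda$ or $V_\lambda\oplus\overline{V_\lambda}$. By (5), $\langle\lambda,\alpha^\vee\rangle\ge1$ for every simple root $\alpha$. For the highest root $\theta$ of a simple ideal of $\mathfrak h$, put $k=\langle\lambda,\theta^\vee\rangle$. This is at least the rank of the ideal.

*Case 1: $k=1$ for every simple ideal.* All simple ideals are then $\mathfrak{su}(2)$, and $V_\lambda$ is the tensor product of their two-dimensional representations. If there are at least two, the diagonal of two of them contradicts (5). If there is one, then $\dim V\le4<2\dim H$, contradicting Lemma 4.6.

*Case 2: $k\ge2$ for some ideal, and $\lambda$ is not proportional to $\theta$.* Consider the weights

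$$\chi_1=\lambda,\qquad\chi_2=\lambda-k\theta,\qquad\chi_3=\theta-\lambda.$$

They are pairwise independent and satisfy $(k-1)\chi_1+\chi_2+k\chi_3=0$. The difference $\chi_1-\chi_2=k\theta$ is not a root. The differences $\chi_1-\chi_3$ and $\chi_2-\chi_3$ are not proportional to $\theta$, and they pair with $\theta^\vee$ to $2k-2$ and $-2$. Roots other than $\pm\theta$ pair with $\theta^\vee$ to $0$ or $\pm1$. So we have a circuit.

*Case 3: $k\ge2$ and $\lambda$ is proportional to $\theta$.* By faithfulness $\mathfrak h$ is simple, and $\theta$ is orthogonal to no simple root. The extended Dynkin diagrams show that $\mathfrak h$ is $\mathfrak{su}(3)$ or $\mathfrak{su}(2)$.

For $\mathfrak{su}(3)$ we have $\lambda=j\theta$ with $j\ge1$. The weights $j\alpha_1,j\alpha_2,-j\theta$ form a circuit, since their differences have length $\sqrt3\,j|\theta|$.

For $\mathfrak{su}(2)$, $V_\lambda$ is the space of binary forms of degree $k$. If $k=2$, then $\dim V=3$, contradicting Lemma 4.6. If $k\ge3$, put $q=\lfloor k/2\rfloor+1$ and consider the subspaces of forms divisible by $x^q$, by $y^q$ and by $(x+y)^q$. They consist of null forms and intersect pairwise in zero. Their dimensions add up to $3\lceil k/2\rceil>k+1$. So there are non-zero $\xi,\eta$ in the first two with $\xi+\eta$ in the third. By (F4), a null pair of non-zero forms has a common root of multiplicity greater than $k/2$. These two have none, contradicting Lemma 4.7. ∎

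### 4.3 The curved factors

**Proposition 4.10.** *Let $(G,H)$ be an irreducible symmetric pair with $\mathfrak g$ semisimple and $H$ connected. If (T) holds, then $\dim\mathfrak p=2$.*

*Proof.* Since (T) depends only on the complexified pair, we may take $G$ compact and connected. Let $\mathfrak a\subset\mathfrak p$ be maximal abelian, of dimension $r$. Extend it to a Cartan subalgebra $\mathfrak t_0\oplus\mathfrak a$ with $\mathfrak t_0\subset\mathfrak h$. The Iwasawa decomposition gives $\mathfrak g_{\mathbb C}=\mathfrak h_{\mathbb C}+\mathfrak b$ for a Borel subalgebra $\mathfrak b$ containing it.

An irreducible $G$-module is therefore generated over $\mathfrak h$ by its highest weight vector. By Frobenius reciprocity it occurs in $\mathcal I_\tau$ at most $\dim\tau$ times, and only if its highest weight restricts to a $\mathfrak t_0$-weight of $\tau$. Such highest weights lie in finitely many affine subspaces of dimension $r$. Let $\mathcal I_\tau^N$ be the sum of the submodules of $\mathcal I_\tau$ with highest weight of norm at most $N$. Then

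$$\dim\mathrm{Hom}_G(\mathcal I_\tau^N,\mathcal I_{\tau'})=O(N^r).$$

Pointwise products add these band limits. On scalar inputs of band limit $cN$, each of the five operators $\Lambda$ in (3) acts on features of band limit at most $3cN$. The restrictions of the $\Sigma$-trees to such inputs thus span a space of dimension $O(N^{5r})$.

By the Peter–Weyl theorem we can choose $c$ so that the scalar functions of band limit $c$ include local coordinates at $eH$. Those of band limit $cN$ then realise all $N$-jets there. So restriction is injective on operators of total order at most $N$. The dimension of that space of operators grows like $N^\delta$, where $\delta=\dim\mathbb C[\mathfrak p^3]^H$. Hence (T) gives $\delta\le5r$.

The centraliser $S$ of $\mathfrak a$ in $H$ is a principal stabiliser on $\mathfrak p$, so $\delta=r+\dim\mathbb C[\mathfrak p^2]^S$. It preserves the decomposition $\mathfrak p=\mathfrak a\oplus\bigoplus_{\alpha>0}\mathfrak p_\alpha$ by restricted roots. The Gram matrix of two vectors in $\mathfrak p_\alpha$ gives two independent invariants if $\dim\mathfrak p_\alpha=1$, and three otherwise. Thus

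$$\delta\ge3r+2\,\#\{\alpha>0\}+\#\{\alpha>0:\dim\mathfrak p_\alpha\ge2\}.$$

So there are only $r$ positive roots, all of multiplicity one. The restricted root system is irreducible, which forces $r=1$ and $\dim\mathfrak p=2$. ∎

### 4.4 Three circles

A *surface pair* is the Euclidean plane, the sphere $S^2$ or the hyperbolic plane, with stabiliser $SO(2)$.

**Proposition 4.11.** *A product of three surface pairs does not have property (T).*

*Proof.* First consider one surface. Write $\mathfrak g_{\mathbb C}=\mathbb CZ_-\oplus\mathfrak h_{\mathbb C}\oplus\mathbb CZ_+$, where $Z_\pm$ has weight $\pm1$. Every integer is a weight of $\mathcal M$. Fix an integer $L\ge0$, and let $\mathcal J\subset\mathcal M\otimes\mathcal M$ be the $\mathfrak g$-submodule generated by the vectors with weights in $[-L,L]$. Every tree in channel $12$ with types in $[-L,L]$ lies in $\mathcal J\otimes\mathcal M$.

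Let $\mathcal V$ be the $\mathfrak g$-module induced from the character of $\mathbb CZ_-\oplus\mathfrak h_{\mathbb C}$ of weight $L+1$. All its weights exceed $L$. The tensor identity $\mathcal M\otimes\mathcal M\cong U\otimes_{U(\mathfrak h)}\mathcal M$ gives

$$\mathrm{Hom}_{\mathfrak g}(\mathcal M\otimes\mathcal M,\mathcal V)=\mathrm{Hom}_{\mathfrak h}(\mathcal M,\mathcal V)\ne0.$$

Each such map annihilates $\mathcal J$, so $\mathcal J$ is proper. Then $((\mathcal M\otimes\mathcal M)/\mathcal J)\otimes\mathcal M$ has non-zero vectors of weight zero. Hence the trees in channel $12$ span a proper subspace of $\mathcal R$. By symmetry, the same holds in each channel.

For the product we have $\mathcal R=\mathcal R_1\otimes\mathcal R_2\otimes\mathcal R_3$. Any finite $\Sigma$ lies in a box $[-L,L]^3$. A $\Sigma$-tree is a sum of tensor products of three surface trees, all in the same channel. Choose non-zero functionals $\ell_1,\ell_2,\ell_3$ on $\mathcal R_1,\mathcal R_2,\mathcal R_3$ that annihilate the channels $23$, $13$ and $12$ respectively. Then $\ell_1\otimes\ell_2\otimes\ell_3$ is non-zero and annihilates every $\Sigma$-tree. ∎

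**Example 4.12.** On $\mathbb C^3$ with $H=SO(2)^3$, consider

$$(\partial_1^{2m}\bar\partial_2^m\bar\partial_3^mf_1)\,(\bar\partial_1^m\partial_2^{2m}\bar\partial_3^mf_2)\,(\bar\partial_1^m\bar\partial_2^m\partial_3^{2m}f_3).$$

Every network computing this operator has a hidden weight with a coordinate of modulus at least $2m$. To see this, let $\ell_1$ restrict a planar symbol to $\xi_1=1$, $\xi_2=-\xi_3=e^{it}$, and extract the appropriate Fourier coefficient of frequency $\pm2m$. It annihilates channel $23$ when $L<2m$. Define $\ell_2,\ell_3$ cyclically. Their tensor product is non-zero on the operator.

*Proof of Theorem 4.1.* Theorem 3.1 shows that 3 implies 1, and 1 clearly implies 2. Assume 2. By Lemmas 2.4 and 4.3, $(G,K)$ has property (T).

The symmetric Lie algebra is a direct sum of a flat ideal $V\rtimes\mathfrak h'$ and irreducible semisimple ideals, compatibly with $\mathfrak h\oplus\mathfrak p$ (Helgason, 1978, Chapters V and VIII). Each summand has (T) by Lemma 4.4. By Proposition 4.10 the semisimple summands are surface pairs. By Proposition 4.9, $\mathfrak h'$ is abelian with independent weight lines. So $K$ is a torus with independent weight lines.

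Suppose there are at least three lines. Choose three, and an invariant real plane in $\mathfrak p$ belonging to each. The orthogonal complement of these planes, together with the part of $\mathfrak h$ acting trivially on them, is an ideal. The quotient is a product of three surface pairs, contradicting Lemma 4.4 and Proposition 4.11. ∎

## 5 Integral layers and approximation

In this section $G=V\rtimes H$, with $H\le O(V)$ closed.

### 5.1 Two-point layers

**Definition 5.1.** A *two-point layer* of type $\Sigma$ is a map

$$[\Phi f](x)=\gamma\Big(f(x),\int_V\omega\big(f(x),f(x+y),y\big)\,\mathrm dy\Big).$$

Here $\omega$ and $\gamma$ are smooth and $H$-equivariant, and $\omega$ vanishes for $y$ outside a ball. The input, the integral and the output have type $\Sigma$. The map $\gamma$ need only be defined on an open set containing the values that occur.

This includes steerable convolutions and feature-dependent implicit kernels (Zhdanov et al., 2023) that are smooth and compactly supported, as well as smooth pointwise non-linearities. It also includes softmax attention in a smooth window, where $\gamma$ divides by the normalisation.

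**Lemma 5.2.** *For each finite $\Sigma$ there is a finite $\Sigma'$ with the following property. Let $\mathcal N$ be a composition of two-point and elementary layers of type $\Sigma$, with three scalar inputs and a scalar output. Then, for $f_i\in C_c^\infty(V)$,*

$$\partial_{t_1}\partial_{t_2}\partial_{t_3}\big|_{t=0}\,\mathcal N(t_1f_1,t_2f_2,t_3f_3)$$

*is a sum of expressions (3) with types in $\Sigma'$, in which the $\Lambda$'s are equivariant convolutions with compactly supported distributions.*

*Proof.* On the zero input, each hidden feature is a constant invariant vector $c$. By the chain rule we may replace each layer by its cubic Taylor polynomial at $c$.

Write $f=c+u$, with values in $\tau$, and let $\omega$ take values in $\tau'$. The Taylor terms of the integral are

$$\int\omega_{kl}(y)\big[u(x)^{\otimes k},u(x+y)^{\otimes l}\big]\,\mathrm dy,\qquad k+l\le3.$$

Each is a steerable convolution of $u^{\otimes l}$ with values in $\mathrm{Hom}(\tau^{\otimes k},\tau')$, contracted pointwise with $u^{\otimes k}$. The Taylor polynomial of $\gamma$ is pointwise. So the Taylor polynomial of a layer is built from convolutions and bilinear products. Its types occur in tensor products of at most four members of $\Sigma$ or their duals, and these form $\Sigma'$. The proof of Lemma 4.3 now applies. ∎

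**Corollary 5.3.** *Let $H$ be connected and violate the two-circle condition. For each finite $\Sigma$, some operator in $\mathcal R$ is not a composition of two-point and elementary layers of type $\Sigma$.*

*Proof.* Otherwise each polynomial symbol is a sum of trees with smooth symbols and types in $\Sigma'$. Taking homogeneous Taylor components at frequency zero writes it as a sum of differential $\Sigma'$-trees. This is (T), which the proof of Theorem 4.1 excludes. ∎

### 5.2 Approximation with derivatives

An equivariant operator $\Phi$ on compactly supported continuous features is determined by the functional $\hat\Phi(f)=[\Phi f](0)$. Let $C_R$ be the Banach space of continuous features that vanish outside the ball $B_R$. We call $\Phi$ *of class $C^r$* if $\hat\Phi$ is $C^r$ on every $C_R$.

A family of networks *approximates $\Phi$ in $C^r$* if, for every $R$, every compact $\mathcal K\subset C_R$ and every $\varepsilon>0$, it has a member $\mathcal N$ with

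$$\big|D^j(\hat{\mathcal N}-\hat\Phi)(f)[u_1,\dots,u_j]\big|<\varepsilon\qquad(0\le j\le r,\ \ f,u_i\in\mathcal K).$$

**Theorem 5.4.**

1. *If (R) holds, then for all $\rho,\sigma$ there is a finite $\Sigma$ such that, for every $r$, two-point networks of type $\Sigma$ approximate in $C^r$ every equivariant $C^r$ operator from type $\rho$ to type $\sigma$. Convolutions and pointwise quadratic layers suffice.*
2. *If (R) fails, then for every finite $\Sigma$ there is an equivariant trilinear integral operator on scalar features, with kernel in $C_c^\infty(V^3)$, that two-point networks of type $\Sigma$ do not approximate in $C^3$.*

*Proof of 2.* Let $F\subset R_3$ be the span of the differential $\Sigma'$-trees. By Lemma 4.6, $\delta'=\dim A_{ij}$ is smaller than $\delta=\dim R_3$. Near a generic point, the elements of $A_{ij}$ are functions of $\delta'$ local coordinates. The $k$-jets of $F$ at that point therefore span a space of dimension $O(k^{\delta'})$. Those of $R_3$ span a space of dimension at least $\binom{k+\delta}{\delta}$.

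Consider the vectors $(\partial^\alpha P)_{|\alpha|\le k}$ over the field of rational functions on $V^3$. For large $k$, those with $P\in F$ span a smaller space than those with $P\in R_3$. Choose a linear form vanishing on the first space but not the second, and clear denominators. This gives a differential operator $\mathsf D$ with polynomial coefficients that annihilates $F$ but not some $P\in R_3$. By the density in (F1), $\mathsf D$ annihilates the symbols of all the trees in Lemma 5.2.

Apply the constant coefficient operator with symbol $P$ to a narrow radial mollifier on $V^3$, and take the real or imaginary part. This gives a real invariant kernel $\kappa\in C_c^\infty(V^3)$ whose symbol is not annihilated by $\mathsf D$.

Under the Fourier transform, $\mathsf D$ becomes an operator $\mathsf E$ with polynomial coefficients. It annihilates the trilinear kernel of every network, but not $\kappa$. Choose a product test function $\psi$ with $\langle\mathsf E\kappa,\psi\rangle\ne0$. Then $\mathsf E^{\mathsf T}\psi$ is a finite sum of product test functions. So one fixed linear relation among finitely many values of $D^3\hat{\mathcal N}(0)$ holds for every network and fails for the target. ∎

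*Proof of 1.* We first show that every polynomial symbol becomes a sum of trees after multiplication by a suitable non-zero invariant. We then remove this factor by approximation.

*Step 1: edges.* By (R), some $\xi_0$ has a finite stabiliser $S$. Choose a representation $\tau_0$ of $H$ containing every irreducible representation of $S$. Any representation $\nu$ of $H$ embeds $S$-equivariantly in some $\tau_0^{\oplus m}$. By (F1) this embedding is the value at $\xi_0$ of a polynomial covariant $\Lambda$. Put $p=\det(\Lambda^*\Lambda)$ and $\Lambda'=\mathrm{adj}(\Lambda^*\Lambda)\Lambda^*$. Then $p$ is a non-zero invariant and

$$\Lambda'(\xi)\Lambda(\xi)=p(\xi)\,\mathrm{id}_\nu. \tag{6}$$

*Step 2: vertices.* Let $A_2\subset R_2$ be as in Lemma 4.7. By (F2), a tangent vector that annihilates $A_2$ at a generic point has the form $(Y_1\xi,Y_2\eta)$ with $Y_1\xi+Y_2\eta=Y_3(\xi+\eta)$. By (R), $Y_1=Y_2=Y_3$. Thus $\dim A_2=\dim R_2$, and each module of polynomial covariants on $V^2$ has finite rank over $A_2$.

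For $\tau\in\{\tau_0,\sigma\}$, choose a maximal $A_2$-independent set of polynomial covariants $V^2\to\mathrm{Hom}(\tau_0\otimes\rho,\tau)$. Each is the symbol of an operator $\beta(\Lambda_1\cdot,\Lambda_2\cdot)$, where the $\Lambda_i$ take jets. Let $\Sigma$ consist of the constituents of $\rho,\sigma,\tau_0$ and of these finitely many jet spaces. Every covariant with one of these two targets, multiplied by a suitable non-zero element of $A_2$, is then the symbol of a sum of operators $\Lambda_0\beta(\Lambda_1\cdot,\Lambda_2\cdot)$ with types in $\Sigma$.

*Step 3: combs.* A *comb* joins $n$ inputs one at a time by bilinear products, with linear equivariant operators on all edges and types in $\Sigma$. Put $s_k=\xi_1+\dots+\xi_k$, and let $A_n$ be generated by the invariants of the individual $\xi_k$ and $s_k$. The symbols of differential combs span an $A_n$-module. We claim that for $\tau\in\{\tau_0,\sigma\}$ and each polynomial covariant $P:V^n\to\mathrm{Hom}(\rho^{\otimes n},\tau)$, this module contains $aP$ for some non-zero $a\in A_n$.

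The case $n=1$ is trivial. For $n>1$, let $\nu$ be the space of polynomial maps $V\to\mathrm{Hom}(\rho,\tau)$ of degree at most $\deg P$. Then $P=P'(\xi_n)\circ(Q(\xi_1,\dots,\xi_{n-1})\otimes\mathrm{id})$, where $Q$ has output type $\nu$ and $P'$ is evaluation. By (6),

$$p(s_{n-1})P=\big[P'(\xi_n)(\Lambda'(s_{n-1})\otimes\mathrm{id})\big]\circ\big([\Lambda(s_{n-1})Q]\otimes\mathrm{id}\big).$$

For each copy of $\tau_0$, apply Step 2 to the first bracket and the induction hypothesis to the second. Multiplying the resulting factors proves the claim.

*Step 4: kernels.* Fix a radial cutoff $\varphi\ge0$ equal to $1$ near $0$, and put $\phi=\prod_k\varphi(\xi_k)$. With $P$ and $a$ as above, take $C>|a|^2$ on the support of $\phi$. The functions

$$\phi\,\big(1-(1-|a|^2/C)^m\big)P$$

are symbols of sums of combs. They converge to $\phi P$ boundedly and almost everywhere as $m\to\infty$. Further radial cutoffs let us take every edge symbol in $C_c^\infty(V)$.

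Suppose an equivariant $\psi\in L^2(B_R^n)$ is orthogonal to the kernels of all such combs. Its Fourier transform is orthogonal to every $\phi P$, so it vanishes near $0$ by (F1). It is analytic, so $\psi=0$. Comb kernels therefore span a dense subspace of the equivariant kernels in $L^2(B_R^n)$. The kernel on each edge is a Schwartz function, and can be truncated with arbitrarily small $L^1$ error. So every equivariant multilinear integral operator with smooth kernel is approximated in norm on $C_R$.

*Step 5: general operators.* We may assume that $\mathcal K$ is $H$-invariant. Interpolation with a fine partition of unity gives finite-rank maps $\Pi:C_R\to C_R$ that tend to the identity uniformly on $\mathcal K$. Then $\hat\Phi\circ\Pi$ approximates $\hat\Phi$ in $C^r$. By the Weierstrass theorem, so does a polynomial in finitely many point values, and so does its average over $H$.

The homogeneous parts of this average are multilinear forms given by equivariant compactly supported measures. Radial mollification gives them smooth kernels, with a small error on $\mathcal K^n$. Step 4 applies to these. Uniform approximation of a multilinear form on $\mathcal K^n$ controls all derivatives of the corresponding polynomial, which completes the proof. ∎

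## 6 Applying the criteria to particular spaces

Every torus satisfies (R). Indeed, split the non-trivial part of $V$ into invariant planes, and choose $\xi,\eta$ linearly independent in each. Then $Y\xi=Y'\eta$ forces $Y=Y'=0$.

**Proposition 6.1.** *The diagonal action of $SO(n)$ on $(\mathbb R^n)^k$ satisfies (R) if and only if $k\ge n-1$.*

*Proof.* Condition (R) requires $kn\ge n(n-1)$. Conversely, it suffices to treat $k=n-1$. Take $\xi=(e_1,\dots,e_{n-1})$ and $\eta=(e_2,\dots,e_n)$. If $Y\xi=Y'\eta$, then $Y_{ij}=Y'_{i,j+1}$ for $j<n$. Skew-symmetry gives $Y_{ij}=Y_{i-1,j+1}$ whenever both sides are defined. So $Y$ is a Hankel matrix, hence symmetric, hence zero. Then $Y'=0$ as well. ∎

The theorems give the following table. A dash marks a space outside the setting of Theorem 5.4.

| Space | Stabiliser | Exact generation | Approximation with derivatives |
|---|---|---|---|
| $\mathbb R^d$ | $\dim H\le1$ | yes | yes |
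| $\mathbb R^4$ | $SO(2)^2$ | yes | yes |
| $\mathbb C^3$ | maximal torus of $SU(3)$ | no | yes |
| $\mathbb R^6$ | $SO(2)^3$ | no | yes |
| $\mathbb C^2$ | $SU(2)$ | no | no |
| $(\mathbb R^n)^k$, $n\ge3$ | $SO(n)$ | no | iff $k\ge n-1$ |
| $S^2\times S^2$, $S^2\times\mathbb R^2$ | $SO(2)^2$ | yes | – |
| $S^2\times S^2\times S^2$ | $SO(2)^3$ | no | – |
| $S^n$, $SL(n,\mathbb R)/SO(n)$, $n\ge3$ | $SO(n)$ | no | – |
| $SE(3)/SO(2)$ | $SO(2)$ | yes | – |

The last row is the position–orientation space used by Bekkers et al. (2024). There, the frequencies $-1,0,1$ generate every polynomial differential operator between scalar features.

## 7 Conclusions and future work

On a symmetric space, whether finitely many feature types generate all equivariant polynomial differential operators depends only on how the stabiliser acts on the tangent space. Curvature plays no role, and cubic operators decide the question. In flat space, approximation with derivatives is governed by the weaker condition (R).

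We have proved necessity of the two-circle condition only for symmetric pairs. On other spaces, such as $SO(5)/SO(3)$, commutators of derivatives produce further derivatives, and we do not know whether this allows additional finitely generated cases. The negative part of Theorem 5.4 concerns smooth layers and third derivatives. It does not rule out approximation of values alone, and the corresponding classification in $C^1$ and $C^2$ is not settled here.
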